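# Penalty Updates Versus Linear Solves for Deterministic ADMM-Type Methods: Quadratically Constrained Quadratic Program

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the alternating direction method of multipliers (ADMM) is applied to a quadratically constrained quadratic program (QCQP), each iteration costs a linear solve and each change of the penalties costs a factorization. A constant scalar penalty reaches normalized error $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ iterations, where $\kappa$ is the dual condition number. We determine how much per-constraint penalty updates can improve this. We consider strictly convex QCQPs with $m$ constraints whose stacked factors have full row rank. The methods are deterministic, use $p$ penalty vectors one after another, and see the cost Hessian only through the solves. First, if $m\ge2p$ and the dimension is unrestricted, every such method needs $\Omega(p^{-5/2}\min\{\kappa^{1/(p+1)},\epsilon^{-1/p}\})$ solves in the worst case. The bound also holds when Hessian products and solves with arbitrary scalar penalties are allowed and counted. Second, we give a method that matches the bound up to a polynomial in $m$ and $p$ and a squared logarithm. It uses the linear solve of ADMM, but not the ADMM recursion. Thus, at high accuracy and with enough constraints, one penalty update lowers the optimal exponent of $\kappa$ from $1/2$ to $1/3$, two updates lower it to $1/4$, and so on.**

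***Index Terms*—ADMM, lower bounds, oracle complexity, quadratically constrained quadratic programming.**

## I. Introduction

ADMM is popular in real-time optimization because one matrix factorization serves all of its iterations. The matrix depends on the penalty parameters. Changing them may speed up convergence, but it forces a new factorization. In applications such as model predictive control, only a few factorizations fit into a sampling interval.

Nguyen [1] proposed two ways of choosing the penalties for a convex QCQP. The first extends a result for quadratic programs [2]. It gives a constant scalar penalty for which, under a rank assumption, the number of iterations is proportional to $\sqrt\kappa$. The second rests on the observation that a single solve returns the solution if the penalties equal the optimal multipliers. It updates one penalty per constraint a few times, and then freezes the penalties. It performs well in the examples of [1], but no iteration bound is given. We ask what the best rule of this kind can achieve.

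Scalar penalties are well understood. Tight rates for a fixed penalty are given in [3], and Krylov acceleration does not improve the worst-case order $\sqrt\kappa$ [4]. Lower bounds of the same order hold for sums of functions accessed through local or proximal computations [5], [6]. Less is known for per-constraint penalties. For quadratic programs, the rules in [7] reach an arbitrarily small contraction factor once the active set has been identified. Reuse of factorizations has been studied for interior point methods [8], and near-optimal bounds are known for smooth convex minimization with periodically refreshed Hessians [9]. To our knowledge, none of these works determines the number of solves needed with a given number of penalty vectors.

This article makes two contributions, both in the setting of Section II: full row rank, deterministic methods, and black-box access to the cost Hessian. Let

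$$\Phi=\min\{\kappa^{1/(p+1)},\ \epsilon^{-1/p}\}.\tag{1}$$

The first and main contribution is that $\Omega(p^{-5/2}\Phi)$ solves are necessary with $p$ successive penalty vectors and $m\ge2p$ constraints, in sufficiently high dimension. For $p=1$ this is the familiar square-root barrier. For $p\ge2$ the hard problem must conceal its multipliers until the last factorization has been chosen, since a correct guess ends the computation. The second contribution is a method that needs only $\Phi$ solves, up to a polynomial in $m$ and $p$ and a squared logarithm.

The lower bound borrows the resisting oracle of [10], the idea of dividing a chain between two parts of a problem [5], [6], and standard identities for Blaschke products [11]. The upper bound combines Chebyshev iteration [12], the ellipsoid method [13], and a central path inequality of the type used in [14].

Section II states the problem and the model. Section III studies one pair of constraints, and Section IV proves the general lower bound. Section V gives the matching method. Section VI applies the results to penalty selection rules, and Section VII concludes.

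*Notations:* $\|\cdot\|$ is the Euclidean or $\ell^2$ norm, $\|x\|_H^2=x^THx$, and $\mathbf 1$ is the all-one vector. Sequences in $\ell^2$ are real and indexed from $0$, and $\delta_0=(1,0,0,\dots)$. The backward shift is $(Su)_k=u_{k+1}$, so that $SS^*=I$.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

We consider the problem

$$\min_{x\in\mathbb R^n}\ \tfrac12x^THx+f^Tx\quad\text{s.t.}\quad\|L_i(x+b_i)\|\le1,\quad i=1,\dots,m,\tag{2}$$

with $H\succ0$. As in [1, Sec. IV-A], the matrix $\mathbf L$ obtained by stacking the $L_i$ has full row rank. Hence (2) is strictly feasible. Let $W=\mathbf LH^{-1}\mathbf L^T$. After scaling the cost, we assume

$$I\preceq W\preceq\kappa I.\tag{3}$$

Let $x^*$ be the solution. A point $\hat x$ has *accuracy* $\epsilon\in(0,1]$ if $\|\hat x-x^*\|_H\le\epsilon$.

For $\gamma\in\mathbb R^m_+$, let $D_\gamma=\mathrm{diag}(\gamma_1I,\dots,\gamma_mI)$ and $K(\gamma)=H+\mathbf L^TD_\gamma\mathbf L$. The Lagrangian is

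$$\tfrac12x^THx+f^Tx+\sum_i\tfrac{\gamma_i}{2}\left(\|L_i(x+b_i)\|^2-1\right).$$

Denote its minimizer by $x(\gamma)$ and its minimum by $V(\gamma)$. Let $r(\gamma)$ have blocks $r_i=L_i(x(\gamma)+b_i)$, and put $y(\gamma)=D_\gamma r(\gamma)$ and $c=r(0)$. Then

$$x(\gamma)=-H^{-1}\big(f+\mathbf L^Ty(\gamma)\big),\qquad r(\gamma)=c-Wy(\gamma).\tag{4}$$

The function $V$ is concave, with $\partial_iV=(\|r_i\|^2-1)/2$. We write $\gamma^*$ for the optimal multiplier, and set $V^*=V(\gamma^*)$ and $y^*=y(\gamma^*)$.

### B. ADMM and $p$-Phase Methods

With penalty vector $\rho$, an iteration of the ADMM in [1] computes $K(\rho)^{-1}w$ for some $w$, and then projects onto $m$ balls. Only the solve involves $H$. This suggests the following model.

*Definition 1:* A *$p$-phase method* is a deterministic algorithm, working in exact arithmetic, that is given $f,L_i,b_i,\kappa,\epsilon$ but not $H$. It runs in at most $p$ phases. At the start of phase $j$ it announces $\rho^{(j)}\in\mathbb R^m_+$. It then makes *calls*, in each of which it chooses $w$ and receives one of

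1. $K(\rho^{(j)})^{-1}w$;
2. $K(t\mathbf 1)^{-1}w$, for any $t\ge0$ of its choice;
3. $Hw$.

All choices may depend on earlier answers, and all other computation is free. A method *with memory* may also request $K(\rho^{(l)})^{-1}w$ for $l<j$.

Our lower bound allows all three types of call. Our upper bound uses only the first.

For $\rho=\kappa^{-1/2}\mathbf 1$, [1, Thms. 2 and 3] show that $\|z-z^*\|^2+\|u-u^*\|^2$ contracts by the factor $\sqrt\kappa/(1+\sqrt\kappa)$ per iteration. Here $z,u$ are the scaled ADMM variables, with $z^*=\kappa^{-1/4}r(\gamma^*)$ and $u^*=\kappa^{1/4}y^*$. The next $x$-iterate has $H$-norm error at most $\|z-z^*\|+\|u-u^*\|$. Since $\|y^*\|\le\|c\|$ (see Appendix D), one phase and $O(\sqrt\kappa\,\mathcal L)$ calls suffice, where

$$\mathcal L=\ln\big(2m\kappa(1+\|c\|)/\epsilon\big).$$

## III. Lower Bound: A Single Pair of Constraints

The basic component is a chain shared by two constraints. Fix $T\ge2$. For $u=(u^+,u^-)\in\ell^2\times\ell^2$, define

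$$Gu=(I+S)u^++(I-S)u^-,\qquad C=T^{-2}I+G^*G.$$

Since $GG^*=4I$, we have $T^{-2}I\preceq C\preceq5I$.

In the hard problem, the constraint containing $u^+$ is active and the one containing $u^-$ is not. This forces $u^+$ toward zero and leaves a chain of effective length $T$ in $u^-$. A method cannot exploit this if its penalties $\sigma^\pm\ge0$ satisfy

$$\min\{T^{-2}+\sigma^+,1\}\le2\min\{T^{-2}+\sigma^-,1\}.\tag{5}$$

A solve with unequal penalties generally has infinite support, so the usual argument based on zero coordinates does not apply. We track annihilating polynomials instead.

*Lemma 1:* Under (5), there is $q\in(-1,1/2]$ with the following property. Let $\pi$ be a real polynomial with $\pi(S)w^\pm=0$, and let $(C+\mathrm{diag}(\sigma^+I,\sigma^-I))u=w$. Then

$$S(S-qI)\pi(S)u^\pm=0,\qquad S\pi(S)(Cw)^\pm=0.$$

*Proof:* Put $\alpha=T^{-2}+\sigma^+$, $\beta=T^{-2}+\sigma^-$ and $\eta=Gu$. Applying $S$ to the system gives

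$$\alpha Su^+=Sw^+-(S+I)\eta,\qquad\beta Su^-=Sw^--(S-I)\eta.\tag{6}$$

Substitute (6) into $S\eta=(I+S)Su^++(I-S)Su^-$ and apply $\pi(S)$. This gives $\chi(S)\pi(S)\eta=0$, where

$$\chi(z)=z+(1+z)^2/\alpha-(1-z)^2/\beta.$$

By (5), either $\alpha\le2\beta$ or $\beta\ge1/2$. In both cases $\chi(1/2)\ge0>\chi(-1)$, so $\chi$ has a root $q\in(-1,1/2]$. The coefficients of $z^2$ and $z^0$ in $\chi$ are equal, so $\chi$ is a nonzero multiple of $(z-q)(1-qz)$. Since $I-qS$ is invertible, $(S-qI)\pi(S)\eta=0$. Now (6) gives the first claim. The second follows from $S(Cw)^\pm=T^{-2}Sw^\pm+(S\pm I)Gw$. □

The next lemma provides a functional that vanishes on everything the method has seen, but is close to $u\mapsto u_0$ on slowly varying sequences.

*Lemma 2:* Let $\pi(z)=\prod_{t=1}^k(z-q_t)$ with $k\le d$ and $q_t\in(-1,1/2]$. Define

$$B=\prod_{t=1}^k(S-q_tI)(I-q_tS)^{-1}.\tag{7}$$

Then $\|B\|\le1$, $B$ vanishes on $\ker\pi(S)$, and

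$$|u_0-(Bu)_0|^2\le3d\,\|(I-S)u\|^2\qquad\forall u\in\ell^2.$$

*Proof:* Denote the commuting factors in (7) by $F_t$. For $\eta\in\ell^2$ and $\zeta=(I-q_tS)^{-1}\eta$,

$$\|\eta\|^2-\|F_t\eta\|^2=(1-q_t^2)(\|\zeta\|^2-\|S\zeta\|^2)=(1-q_t^2)\zeta_0^2.\tag{8}$$

Hence $\|B\|\le1$. The kernel claim is clear. Let

$$\zeta^{(t)}=(I-q_tS)^{-1}F_{t-1}\cdots F_1(I-S)u.$$

Since $I-F_t=(1+q_t)(I-q_tS)^{-1}(I-S)$, telescoping gives $u-Bu=\sum_t(1+q_t)\zeta^{(t)}$. By the Cauchy–Schwarz inequality and (8),

$$|u_0-(Bu)_0|^2\le\sum_t\frac{1+q_t}{1-q_t}\cdot\sum_t(1-q_t^2)\big(\zeta^{(t)}_0\big)^2\le3d\,\|(I-S)u\|^2.\qquad\square$$

## IV. Lower Bound: General Case

### A. Main Result

*Theorem 1:* Let $p\ge1$, $m\ge2p$, $\kappa\ge1$ and $0<\epsilon\le1$. Consider the problems (2) with $m$ constraints and $n=m(2N+6)$ for which the extreme eigenvalues of $W$ are $1$ and $\kappa$, and $\|c\|\le2\kappa\sqrt m$. If a $p$-phase method reaches accuracy $\epsilon$ on all of them with at most $N$ calls, then

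$$N+1\ge10^{-7}p^{-5/2}\,\Phi.$$

For methods with memory, let $M=\lfloor(1+\log_2\kappa)^p\rfloor+1$ and assume $m\ge pM$. Then the same bound holds with the additional factor $M^{-1/2}$.

*Proof:* See Appendix C. □

The constant has not been optimized. We first build the hard problems in a Hilbert space. Appendix C reduces them to dimension $n$.

### B. The Hard Problems

Take $M=2$ for methods without memory, and $M$ as in Theorem 1 otherwise. Set

$$d=2N+1,\quad P=9p,\quad T=240pPd,\quad\Theta=2T\sqrt{pM},$$

$$g_j=\tfrac14\Theta^{1-j},\quad h_j=\frac{g_j}{4P},\quad\nu_j^2=\frac{h_j}{15d},\quad\lambda=\frac1{8P}.$$

The variable is $x=(x_1,\dots,x_m)$, and constraint $i$ involves only block $x_i$. Divide the first $pM$ constraints into $p$ consecutive groups of size $M$, called *levels* $1,\dots,p$. Constraint $i$ of level $j$ is

$$(\xi_i+1-g_j)^2+\|x_i'\|^2\le1,\qquad x_i=(\xi_i,x_i').\tag{9}$$

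We call the scalar $\xi_i$ a *port* of level $j$. One coordinate $\xi_*$ of $x_1'$ is the *test port*, and is assigned level $p+1$. The constraints with $i>pM$ are $\|x_i\|\le1$. The linear part of the cost is

$$-\sum_{i\le pM}\phi_i\xi_i-\phi_*\xi_*,\qquad\phi_i=\frac{g_j}{2P}\ \ (i\text{ of level }j),\qquad\phi_*=\frac{g_{p+1}}{8P}.$$

It remains to define the quadratic part $\frac12\langle x,\mathcal Ax\rangle$. For each $l\le p$, choose distinct constraints $i_l^+,i_l^-$ of level $l$, and an operator $B_l$ as in Lemma 2.

A port $\xi$ of level $j$ carries a *wire* with $J=j-1$ *segments* $u_1,\dots,u_J\in\ell^2\times\ell^2$. The component $u_l^\pm$ lies in block $i_l^\pm$, and different wires use different coordinates. Put

$$s_0=\xi,\qquad v_l=\nu_l(u_l^-)_0,\qquad s_l=\nu_l(B_lu_l^-)_0.$$

The wire contributes to $\langle x,\mathcal Ax\rangle$ the energy

$$E=\lambda\xi^2+\sum_{l=1}^J\Big[h_l\langle u_l,Cu_l\rangle+\tfrac14(s_{l-1}-v_l)^2\Big]+\tfrac{\tau}{4}s_J^2.\tag{10}$$

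It is *open* if $\tau=0$ and *closed* if $\tau=1$. At each level $j\le p$, the wire of $i_j^+$ is open and the others are closed. The test wire may be either.

Every other coordinate is *idle*. It contributes a positive multiple of its square, and therefore vanishes at the solution.

Since $|v_l|,|s_l|\le\nu_l\|u_l\|$ and $h_l\le1/144$,

$$\lambda\xi^2+T^{-2}\sum_lh_l\|u_l\|^2\ \le\ E\ \le\ \xi^2+\sum_l\|u_l\|^2.\tag{11}$$

For multipliers $\gamma\ge0$, define the *stiffness* of the wire as

$$Z=\min_{u:\ \xi=1}\Big\{E+\sum_l\big(\gamma_{i_l^+}\|u_l^+\|^2+\gamma_{i_l^-}\|u_l^-\|^2\big)\Big\}\ \ge\ \lambda.\tag{12}$$

*Proposition 1:* Suppose $\gamma_{i_l^+}\ge h_l$ and $\gamma_{i_l^-}=0$ for all $l\le J$. Then $Z\le1/(4P)$ if the wire is open, and $Z\ge1/P$ if it is closed.

*Proof:* See Appendix A. □

*Proposition 2:* For every choice of the $i_l^\pm$ and $B_l$, the solution satisfies $\xi_*\ge g_{p+1}/4$ if the test wire is open, and $\xi_*\le g_{p+1}/8$ if it is closed.

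*Proof:* See Appendix B. □

*Remark 1:* Which constraint of level $j$ is active depends on the far ends of the wires, which can be decided after $\rho^{(j)}$ is announced. So every phase can be given a chain for which its penalties are wrong. Successive levels differ in scale by about $T$, and the last chain spans a further factor $T^2$. This gives $\kappa\approx T^{(p-1)+2}$, and explains the exponent $1/(p+1)$.

## V. A Method That Attains the Bound

For $0<\mu\le1$, let $\gamma(\mu)$ be the maximizer of $V_\mu(\gamma)=V(\gamma)+\mu\sum_i\ln\gamma_i$.

*Lemma 3:* For $0<\mu'\le\mu\le1$ and every $i$:

1. $2\mu\le\gamma_i(\mu)\le\|c\|+2$.
2. $\mu'/(2m\mu)\le\gamma_i(\mu')/\gamma_i(\mu)\le2m$, and $\gamma_i^*\le m\gamma_i(\mu)$.
3. $|\gamma_i(\mu)-\gamma_i^*|\le4\sqrt{m\mu}$.
4. If $V_\mu(\gamma)\ge\max V_\mu-\mu/10$, then $\gamma_i/\gamma_i(\mu)\in[1/2,2]$ and $V^*-V(\gamma)\le2m\mu$.

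Moreover, $\|x(\gamma)-x^*\|_H^2\le2(V^*-V(\gamma))$ for all $\gamma\ge0$.

*Proof:* See Appendix D. □

By part 2, one factorization remains a useful preconditioner while $\mu$ decreases by a factor $\Phi^2$. By part 3, the additive uncertainty in $\gamma^*$ then decreases by a factor $\Phi$. Once this uncertainty is $\Phi^2/\kappa$, one more factorization suffices for any accuracy. This leads to Algorithm 1.

---

**Algorithm 1:** $p$ Penalty Vectors.

**Require:** $f,L_i,b_i,\kappa,\epsilon,p$. If $p=1$ and $\Phi<1/\epsilon$, run the ADMM of Section II-B instead.

- $\rho\leftarrow\mathbf 1$, and $\mu_j\leftarrow\Phi^{-2j}/(16m)$ for $j=1,\dots,p$
- **for** $j=1$ to $p$ **do**
  - announce $\rho$
  - **if** $j=p$ and $\Phi<\epsilon^{-1/p}$ **then**
    - $F\leftarrow V$, $\ \delta\leftarrow\epsilon^2/8$
    - $X\leftarrow\prod_i[\max\{0,\rho_i/2-\Phi^{1-p}\},\ 2m\rho_i]$
  - **else**
    - $F\leftarrow V_{\mu_j}$, $\ \delta\leftarrow\mu_j/10$
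    - **if** $j=1$ **then** $X\leftarrow[2\mu_1,\ (1+\kappa)\|r(\mathbf 1)\|+2]^m$
    - **else** $X\leftarrow\prod_i[\rho_i/(4m\Phi^2),\ 4m\rho_i]$
  - find $\gamma\in X$ with $F(\gamma)\ge\max_XF-\delta$ by the ellipsoid method, evaluating $F$ and $\nabla F$ by preconditioned Chebyshev iteration
  - **if** $j<p$ **then** $\rho\leftarrow\gamma$
- **return** $x(\gamma)$, computed to $H$-norm error $\epsilon/2$

---

*Theorem 2:* For all $m,p\ge1$ and every problem (2) with $\mathbf L$ of full row rank satisfying (3), Algorithm 1 is a $p$-phase method that reaches accuracy $\epsilon$ with $O(p\,m^3\,\Phi\,\mathcal L^2)$ calls, all of the first type.

*Proof:* See Appendix E. □

*Remark 2:* The ellipsoid method runs in dimension $m$, not $n$, and was chosen to keep the proof short. We do not claim that the ADMM recursion itself attains this bound for $p\ge2$.

## VI. Application to Penalty Selection Rules

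In this section, $\epsilon=1/\kappa$ and $\|c\|\le2\kappa\sqrt m$, and the dimension is unrestricted. Then $\Phi=\kappa^{1/(p+1)}$, and Theorems 1 and 2 give the following result.

*Corollary 1:* For fixed $p$ and fixed $m\ge2p$, the optimal worst-case number of calls of a $p$-phase method is $\Omega(\kappa^{1/(p+1)})$ and $O(\kappa^{1/(p+1)}\ln^2\kappa)$.

The constant-penalty algorithm of [1] has $p=1$. So does any deterministic variant with time-varying scalar penalties, including residual balancing [15], with or without relaxation or extrapolation. None of these can improve the exponent $1/2$, even with two constraints.

The adaptive Algorithm 4 of [1], started from penalties computed from the given data, has $p=k_{\max}+1$. For $m\ge2k_{\max}+2$, no replacement of its update rule or of its second stage within Definition 1 can achieve an exponent below $1/(k_{\max}+2)$. With $k_{\max}=1$, the value used in the control example of [1], the limit is $\kappa^{1/3}$. Algorithm 1 reaches it up to a squared logarithm.

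*Corollary 2:* Let $m=2\lceil\ln\kappa\rceil$. For methods without memory, $\Theta(\ln\kappa/\ln\ln\kappa)$ phases are necessary and sufficient to make the number of calls polylogarithmic in $\kappa$.

*Proof:* For necessity we may assume $p\le\ln\kappa$, so Theorem 1 applies. It forces $\ln\kappa/(p+1)=O(\ln\ln\kappa)$. For sufficiency, take $p=\lceil\ln\kappa/\ln\ln\kappa\rceil$ in Theorem 2, which gives $\Phi\le\ln\kappa$. □

## VII. Conclusion

For full-row-rank QCQPs with at least $2p$ constraints, we determined the number of solves that a deterministic black-box method needs with $p$ successive penalty vectors. It is $\min\{\kappa^{1/(p+1)},\epsilon^{-1/p}\}$, up to a polynomial in $m$ and a squared logarithm. The lower bound does not cover $m<2p$, randomized methods, or methods that inspect the entries of $H$, such as the metric selection in [3]. The upper bound does not cover rank-deficient $\mathbf L$.

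## Appendix

### A. Proof of Proposition 1

Suppose the wire is open, and let $\theta=1-1/T$. Starting from $s_0=1$, choose successively

$$u_l^+=0,\qquad u_l^-=(s_{l-1}/\nu_l)(\theta^k)_{k\ge0}.$$

Then $v_l=s_{l-1}$, so the coupling terms in (10) vanish. The penalty terms in (12) vanish too. The sequence $(\theta^k)$ is an eigenvector of $S$, hence of $B_l$. Since $\|B_l\|\le1$, we get $|s_l|\le|s_{l-1}|\le1$. Therefore

$$h_l\langle u_l,Cu_l\rangle\le\frac{h_l}{\nu_l^2}\cdot\frac{2T^{-2}}{1-\theta^2}\le\frac{30d}{T}.$$

Hence $Z\le\lambda+30pd/T=1/(4P)$.

Suppose the wire is closed. We have $\|(I-S)u_l^-\|\le\|Gu_l\|+2\|u_l^+\|$. By Lemma 2,

$$(v_l-s_l)^2\le15d\,\nu_l^2\big(\|Gu_l\|^2+\|u_l^+\|^2\big)\le h_l\langle u_l,Cu_l\rangle+\gamma_{i_l^+}\|u_l^+\|^2.$$

Apply the Cauchy–Schwarz inequality to

$$1=s_0=\sum_l(s_{l-1}-v_l)+\sum_l(v_l-s_l)+s_J$$

at the minimizer of (12). This gives $1\le(4J+J+4)Z\le PZ$. □

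### B. Proof of Proposition 2

The problem is strongly convex and strictly feasible, so it has a unique solution and a multiplier $\gamma$. The solution minimizes the Lagrangian, which separates over the wires. Minimizing over the segments and then over the ports gives

$$Z_i\xi_i+\gamma_i(\xi_i+1-g_j)=\phi_i,\qquad(Z_*+\gamma_1)\xi_*=\phi_*,\tag{13}$$

for $i$ of level $j$. Each wire has energy $E\le Z\xi^2$.

The first equation can be written as $(Z_i+\gamma_i)(\xi_i+1-g_j)=\phi_i+Z_i(1-g_j)>0$. Together with (9), this gives

$$0<\xi_i+1-g_j\le1,\qquad Z_i\xi_i\le\phi_i.\tag{14}$$

*Step 1: Amplitudes.* We show by downward induction that every wire of level $j$ satisfies

$$0<\xi\le g_j,\qquad E\le g_j^2/(2P).\tag{15}$$

For the test wire, $0<\xi_*\le\phi_*/\lambda=g_{p+1}$ and $E\le\phi_*\xi_*$, so (15) holds.

Assume (15) above level $j$, and let $i$ have level $j$. The nonzero coordinates of $x_i'$ belong to wires of higher level, of which there are at most $pM$. They lie in $j$th segments, apart from $\xi_*$ when $i=1$. By (11) and $\lambda\ge T^{-2}h_1$,

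$$\|x_i'\|^2\le\frac{T^2}{h_j}\cdot\frac{pM\,g_{j+1}^2}{2P}=\frac{g_j}{2}.$$

If $\gamma_i>0$, then (9) is an equality, so $\xi_i+1-g_j\ge\sqrt{1-g_j/2}\ge1-g_j/2$. Thus

$$\gamma_i>0\ \Longrightarrow\ \xi_i\ge g_j/2.\tag{16}$$

If $\gamma_i=0$, then $\xi_i=\phi_i/Z_i>0$. In both cases (14) gives $\xi_i\le g_j$ and $E\le\phi_i\xi_i\le g_j^2/(2P)$. This proves (15).

*Step 2: Multipliers.* We show by upward induction that $\gamma_{i_j^+}\ge h_j$, and that all other multipliers of level $j$ vanish. By the induction hypothesis, Proposition 1 applies to the wires of level $j$.

For $i=i_j^+$, the wire is open. By (13) and (14),

$$\gamma_i\ge\phi_i-Z_i\xi_i\ge\frac{g_j}{2P}-\frac{g_j}{4P}=h_j.$$

For any other $i$ of level $j$, the wire is closed. If $\gamma_i>0$, then (13) and (14) give $Z_i\xi_i<\phi_i$. But (16) gives $Z_i\xi_i\ge g_j/(2P)=\phi_i$. Hence $\gamma_i=0$.

*Step 3: The test port.* Since $\xi_1>0$, (13) gives $\gamma_1\le\phi_1/(1-g_1)=1/(6P)$. By Step 2, Proposition 1 applies to the test wire. If it is open, then $Z_*+\gamma_1\le1/(2P)$, so $\xi_*\ge2P\phi_*=g_{p+1}/4$. If it is closed, then $\xi_*\le P\phi_*=g_{p+1}/8$. □

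### C. Proof of Theorem 1

We have $544\,\Theta\le5\cdot10^6p^2\sqrt{pM}\,(N+1)$. Both claims therefore follow if $\Phi<544\,\Theta$. Assume on the contrary that $\Phi\ge544\,\Theta$. Then

$$\kappa\ge18\,\Theta^{p+1}\ge T^2/h_p,\qquad\epsilon\le(544\,\Theta)^{-p}.\tag{17}$$

*Step 1: The data.* Divide $\mathbb R^n$ into $m$ blocks of dimension $2N+6$, and let $L_i$ select block $i$. Place the ports at fixed coordinates, and define $f$ and the $b_i$ as in Section IV-B. These data do not depend on the $i_l^\pm$, the $B_l$, or the state of the test wire.

We answer the calls using a growing Hilbert space with an operator $\mathcal A$. We also maintain a linear isometry $U=\mathrm{diag}(U_1,\dots,U_m)$ into this space, where $U_i$ is defined on a subspace of block $i$. Initially, the space consists of the ports, $\mathcal A=\lambda I$, and $U$ identifies the ports. We run the method until it stops or has made $N$ calls. Unused phases are treated as phases without calls.

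*Step 2: Start of phase $j$.* We choose $i_j^\pm$ so that the numbers $\sigma^\pm=\rho_{i_j^\pm}/h_j$ satisfy (5) for every penalty vector $\rho$ available in this phase. Scalar penalties always do.

Without memory, label the two constraints of level $j$ so that $\rho^{(j)}_{i_j^+}\le\rho^{(j)}_{i_j^-}$.

With memory, consider the numbers $\min\{T^{-2}+\rho_i^{(l)}/h_j,1\}$ for $l\le j$. By (17) they lie in $[1/\kappa,1]$, which meets at most $1+\log_2\kappa$ intervals $(2^{-k-1},2^{-k}]$. Since $M>(1+\log_2\kappa)^p$, two constraints of level $j$ fall in the same interval for every $l\le j$. We take these two.

Next, close all wires of level $j$ except that of $i_j^+$. Append a $j$th segment, on new coordinates, to each wire of higher level, and leave these wires open. Set $\pi(z)=z$. Throughout the phase we maintain the following invariant.

**(I)** For every vector in the range of $U$, both components of every $j$th segment lie in $\ker\pi(S)$.

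It holds at the start of the phase, because these components are zero.

*Step 3: A call.* Extend each $U_i$ so that block $i$ of $w$ is in its domain. If this needs a new direction, map it to a new idle coordinate of weight $1$. Compute $x=(\mathcal A+D_\rho)^{-1}Uw$ or $x=\mathcal AUw$, as requested. Extend each $U_i$ again so that $x_i$ is in its range, and answer $U^{-1}x$.

During phase $j$, a $j$th segment is coupled to the rest of its wire only through $v_j$. For a solve, the corresponding part $u$ of $x$ therefore satisfies

$$\big(h_jC+\mathrm{diag}(\rho_{i_j^+}I,\rho_{i_j^-}I)\big)u=\tilde w+t\,(0,\delta_0),$$

where $\tilde w$ is the same part of $Uw$ and $t$ is a scalar. For a product, $u=h_jC\tilde w+t\,(0,\delta_0)$. Since $\pi(0)=0$, we have $\pi(S)\delta_0=0$. By Lemma 1, (I) is restored on multiplying $\pi$ by $z(z-q)$ after a solve, or by $z$ after a product. The number $q$ is the same for all wires.

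*Step 4: End of phase $j$.* The polynomial $\pi$ has degree at most $d$, and its roots lie in $(-1,1/2]$. Define $B_j$ from it by (7). By (I) and Lemma 2, the functional $s_j$ of every wire vanishes on the range of $U$.

The next modification of $\mathcal A$ adds only squares of functionals involving $s_j$ and new coordinates, and quadratic forms in new coordinates. It therefore does not change the action of $\mathcal A$ on the present range of $U$. The modification at the start of phase $1$ precedes all calls. Hence every answer remains correct for every later operator.

*Step 5: Two indistinguishable problems.* After phase $p$, let $\mathcal A^0$ and $\mathcal A^1$ be the operators with the test wire open and closed, respectively. By Step 4, both agree with all answers. Let $x^0$ and $x^1$ be the corresponding solutions, and extend $U$ so that both lie in its range.

At most $2+2N+2$ dimensions of each block have now been used. Map the remaining directions to new idle coordinates, one of weight $1/\kappa$ and the others of weight $1$. Define

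$$H^\tau=U^*\mathcal A^\tau U,\qquad\tau=0,1.$$

By (11) and (17), the extreme eigenvalues of $H^\tau$ are $1/\kappa$ and $1$. Here $W=(H^\tau)^{-1}$, and $\|c\|\le\kappa\|f\|+\sqrt m\le2\kappa\sqrt m$. So both problems belong to the class in the theorem.

Each call asserted an identity $\mathcal Aa=a'$ with $a$ and $a'$ in the range of $U$. Since $UD_\rho=D_\rho U$, all answers are correct for both $H^0$ and $H^1$. The method thus returns the same $\hat x$ for both problems. Their solutions are $U^*x^0$ and $U^*x^1$, because $x^0$ and $x^1$ lie in the range of $U$.

By Proposition 2, the test port of $\hat x$ differs from that of one solution by at least $g_{p+1}/16$. By (11), the error for that problem is at least

$$\sqrt\lambda\,\frac{g_{p+1}}{16}=\frac{\Theta^{-p}}{64\sqrt{72p}}>(544\,\Theta)^{-p}\ge\epsilon.$$

This is a contradiction. □

### D. Proof of Lemma 3

By (4), $y^TWy=c^Ty-r^TD_\gamma r\le c^Ty$, so $\|y(\gamma)\|\le\|c\|$. Substituting (4) into the Lagrangian gives

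$$V(\gamma)=V(0)+\tfrac12c^Ty(\gamma)-\tfrac12\mathbf 1^T\gamma.\tag{18}$$

In particular, $\gamma(\mu)$ exists. The Lagrangian at $x^*$ is at most $V^*$, and its Hessian is $K(\gamma)\succeq H$. With (3) and (4), this gives

$$\|y(\gamma)-y^*\|^2\le\|y(\gamma)-y^*\|_W^2=\|x(\gamma)-x^*\|_H^2\le2(V^*-V(\gamma)).\tag{19}$$

At $\gamma(\mu)$ we have $\gamma_i(1-\|r_i\|^2)=2\mu$. Hence $\gamma_i\ge2\mu$ and $0\le\gamma_i-\|y_i\|\le2\mu$, which proves part 1.

The point $x(\gamma(\mu))$ is feasible and has cost $V(\gamma(\mu))+m\mu$. So $V^*-V(\gamma(\mu))\le m\mu$. Since $\gamma_i^*=\|y_i^*\|$, (19) yields $|\gamma_i(\mu)-\gamma_i^*|\le\sqrt{2m\mu}+2\mu$, which proves part 3.

Monotonicity of $-\nabla V$ between $\gamma(\mu)$ and $\gamma(\mu')$ gives

$$\mu\sum_i\frac{\gamma_i(\mu')}{\gamma_i(\mu)}+\mu'\sum_i\frac{\gamma_i(\mu)}{\gamma_i(\mu')}\le m(\mu+\mu').$$

Between $\gamma(\mu)$ and $\gamma^*$, it gives $\sum_i\gamma_i^*/\gamma_i(\mu)\le m$. This proves part 2.

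Finally, let $t_i=\gamma_i/\gamma_i(\mu)$. Concavity of $V$ implies

$$\max V_\mu-V_\mu(\gamma)\ge\mu\sum_i(t_i-1-\ln t_i).$$

If the left side is at most $\mu/10$, then each $t_i\in[1/2,2]$. It follows that $V(\gamma)\ge V(\gamma(\mu))-\mu/10-m\mu\ln2$, which proves part 4. □

### E. Proof of Theorem 2

The exceptional case of Algorithm 1 has $\Phi=\sqrt\kappa$ and is covered by Section II-B. We consider the other cases.

*Step 1: Correctness.* Each box $X$ contains the global maximizer of $F$.

- For $j=1$, use part 1 of Lemma 3 and $c=(I+W)r(\mathbf 1)$.
- For a later phase with $F=V_{\mu_j}$, part 4 gives $\rho_i/\gamma_i(\mu_{j-1})\in[1/2,2]$, and part 2 applies.
- For a last phase with $F=V$, use parts 2–4 and $4\sqrt{m\mu_{p-1}}=\Phi^{1-p}$.

If the last phase has $F=V_{\mu_p}$, then $\Phi=\epsilon^{-1/p}$, so $2m\mu_p=\epsilon^2/8$. In either case the final $\gamma$ satisfies $V^*-V(\gamma)\le\epsilon^2/8$. By (19), $\|x(\gamma)-x^*\|_H\le\epsilon/2$.

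*Step 2: Computing $r(\gamma)$.* One call gives $x(\rho)$ and $r(\rho)$. One call also applies

$$\mathbf LK(\rho)^{-1}\mathbf L^T=(W^{-1}+D_\rho)^{-1}$$

to a vector. By (4), we can obtain $r(\gamma)$ from a positive definite system with matrix $A_\gamma$, preconditioned by $A_\rho$, as follows.

In phase $1$, take $A_\gamma=W+D_\gamma^{-1}$, so that $A_\gamma y(\gamma)=c$. Here $A_\rho^{-1}=I-(W^{-1}+I)^{-1}$ and $A_\rho^{-1}c=r(\mathbf 1)$. On $X$,

$$\tfrac12A_\rho\preceq A_\gamma\preceq8m\Phi^2A_\rho.$$

In later phases, take $A_\gamma=W^{-1}+D_\gamma$, so that $A_\gamma r(\gamma)=W^{-1}c$ and $A_\rho^{-1}W^{-1}c=r(\rho)$. If $F=V_{\mu_j}$, then on $X$

$$(4m\Phi^2)^{-1}A_\rho\preceq A_\gamma\preceq4mA_\rho.$$

If $F=V$, then $\Phi^{1-p}=\Phi^2/\kappa$, so $\rho_i\le2\gamma_i+2\Phi^2/\kappa$ on $X$. Since $W^{-1}\succeq I/\kappa$,

$$(3\Phi^2)^{-1}A_\rho\preceq A_\gamma\preceq2mA_\rho.$$

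In all cases the ratio of the two bounds is at most $16m^2\Phi^2$. The preconditioned right-hand side is known. The matrix $A_\gamma-A_\rho$ is diagonal and known, so a product with $A_\rho^{-1}A_\gamma$ costs one call. Therefore $k$ steps of Chebyshev iteration [12] cost $O(k)$ calls and give relative $A_\gamma$-norm error at most $2e^{-k/(2m\Phi)}$.

Let $\Omega_0=2m\kappa(1+\|c\|)/\epsilon$. We have $\mu_j\ge\epsilon^2/(16m)$ and $\|r(\gamma)\|\le(1+\kappa)\|c\|$. With part 1 of Lemma 3, it follows that $\|A_\gamma\|$, $\|A_\gamma^{-1}\|$, $1/\delta$, the diameter of $X$ and $\|\nabla F\|$ are bounded on $X$ by a fixed power of $\Omega_0$. Such bounds are computable from $\|r(\mathbf 1)\|$. Hence $O(m\Phi\mathcal L)$ calls give $r(\gamma)$ to within any fixed negative power of $\Omega_0$.

*Step 3: Maximizing $F$.* The vector $r(\gamma)$ determines $\nabla V(\gamma)$. By (4) and (18), it also determines

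$$V(\gamma)-V(\rho)=\tfrac12\sum_i(\gamma_i-\rho_i)\big(r_i(\gamma)^Tr_i(\rho)-1\big).$$

Let $R\ge1$ bound both the diameter of $X$ and $\|\nabla F\|$ on $X$. Evaluate gradients to within $\delta/(4R)$, and values, up to a common constant, to within $\delta/4$.

Run the ellipsoid method [13] in coordinates in which $X$ is a cube, using bisection if $m=1$. Cut by a face of $X$ at centers outside $X$, and by the approximate gradient at centers inside $X$. Each step multiplies the volume by at most $e^{-1/(2m+2)}$.

Let $X'$ be the copy of $X$ shrunk toward the maximizer by the factor $\delta/(4R^2)$. On $X'$ we have $F\ge\max_XF-\delta/4$. After $O(m^2\mathcal L)$ steps, the ellipsoid has smaller volume than $X'$. So some $\gamma'\in X'$ was removed at a center $\gamma\in X$, and concavity gives $F(\gamma')\le F(\gamma)+\delta/4$. The same inequality holds if an approximate gradient vanishes, in which case we stop. Selecting the center with the best recorded value loses at most a further $\delta/2$. Each phase thus uses $O(m^3\Phi\mathcal L^2)$ calls.

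*Step 4: The output.* Stationarity gives

$$x(\gamma)=x(\rho)-K(\rho)^{-1}\mathbf L^T(D_\gamma-D_\rho)r(\gamma).$$

For every $v$, $\|K(\rho)^{-1}\mathbf L^Tv\|_H\le\sqrt\kappa\,\|v\|$. Hence one more evaluation of $r(\gamma)$ and one more call give $x(\gamma)$ to $H$-norm error $\epsilon/2$. Summing over the phases completes the proof. □
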